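# DUALIZATION OF EULER-LAGRANGE AND HAMILTONIAN INCLUSIONS BEYOND EPI-CONTINUITY AND LIPSCHITZIAN DEPENDENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Lagrangians convex in the velocity, Rockafellar proved that the partially convexified Euler-Lagrange and Hamiltonian inclusions are equivalent under two hypotheses: epi-continuity in the state, and a Lipschitz-type condition on horizon subgradients. We show that lower semicontinuity can replace epi-continuity. More generally, the horizon subgradients in question may fill any closed convex cone containing no line. Under the Weierstrass condition and a mild boundedness condition, the inclusions are then equivalent once this cone is added to both. The statement fails for every cone that contains a line. If instead epi-continuity is kept and the condition on horizon subgradients is dropped, the Cesari regularizations of the two inclusions coincide. The underlying subgradient formulas are proved in reflexive Banach spaces, under norm-weak lower semicontinuity and with velocities and costates converging in norm.

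**Key words.** Euler-Lagrange inclusion, Hamiltonian inclusion, Legendre-Fenchel transform, horizon subgradients, state constraints, nonsmooth analysis.

**AMS subject classifications.** 49J52, 49K21, 49N15

## 1. Introduction.

For a smooth and regular Lagrangian, the extremals of $\int L(t,x(t),\dot x(t))\,dt$ are described equally well by the Euler-Lagrange equation $(\dot p,p)=\nabla L(t,x,\dot x)$ and by Hamilton's system $(-\dot p,\dot x)=\nabla H(t,x,p)$. Optimal control leads to Lagrangians that are nonsmooth and express constraints through the value $\infty$. In this section $x,v,p$ range over $\mathbb R^n$, each function $L(t,x,\cdot)$ is convex and lower semicontinuous (lsc) with values in $(-\infty,\infty]$, and

$$H(t,x,p)=\sup_v\{\langle p,v\rangle-L(t,x,v)\}.\tag{1.1}$$

The question is how far the two descriptions still agree when subgradients replace gradients.

They agree when $L$ is convex in $(x,v)$ jointly [1]. Clarke's fully convexified conditions [2] reach well beyond that case, but in general neither of them implies the other. Loewen and Rockafellar [3] obtained an Euler-Lagrange condition in which only $\dot p$ is convexified, and Rockafellar [4] found its Hamiltonian equivalent.

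To state these conditions we use the subgradients of [5]. If $f(y)$ is finite, $\xi$ is a *regular subgradient*, written $\xi\in\hat\partial f(y)$, when
$$f(y')\ge f(y)+\langle \xi,y'-y\rangle+o(|y'-y|).$$
The set $\partial f(y)$ consists of the limits of sequences $\xi^\nu\in\hat\partial f(y^\nu)$ with $y^\nu\to y$ and $f(y^\nu)\to f(y)$. The *horizon* set $\partial^\infty f(y)$ consists of the corresponding limits of $\lambda^\nu \xi^\nu$ with $\lambda^\nu\searrow0$. For lsc functions the last two sets are the ones defined in [4] through proximal subgradients. Given arcs $x(\cdot)$ and $p(\cdot)$, put

$$\mathcal E(t)=\{w\mid (w,p(t))\in\partial L(t,x(t),\dot x(t))\},\qquad
\mathcal H(t)=\{w\mid (-w,\dot x(t))\in\partial H(t,x(t),p(t))\},$$

with subgradients taken for fixed $t$. The Euler-Lagrange, Hamiltonian and Weierstrass conditions are

$$\dot p(t)\in\operatorname{con}\mathcal E(t)\quad\text{a.e.},\tag{1.2}$$
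$$\dot p(t)\in\operatorname{con}\mathcal H(t)\quad\text{a.e.},\tag{1.3}$$
$$p(t)\in\partial_vL(t,x(t),\dot x(t)),\ \text{ equivalently }\ \dot x(t)\in\partial_pH(t,x(t),p(t)),\quad\text{a.e.}\tag{1.4}$$

Call $L$ *epi-continuous along* $x(\cdot)$ if, for almost every $t$, the epigraph of $L(t,x,\cdot)$ is nonempty and depends continuously on $x$, in the Painlevé-Kuratowski sense, on a neighborhood of $x(t)$. Rockafellar's theorem [4, Thm. 1.1] says that (1.2) and (1.3) are equivalent and entail (1.4), provided that $L$ is epi-continuous along $x(\cdot)$ and

$$(w,0)\in\partial^\infty L(t,x(t),\dot x(t))\ \Longrightarrow\ w=0\qquad\text{a.e.}\tag{1.5}$$

The analogue of (1.5) for $H$ serves equally well.

Later work concentrated on the implication from (1.2) to (1.3), which is the one needed to derive Hamiltonian necessary conditions. Ioffe [6] obtained it under weaker assumptions, and Bessis, Ledyaev and Vinter [7] gave another proof; see also [8, Chap. 7]. We claim no priority for that implication under Lipschitz-type hypotheses. Our concern is the full equivalence, and what remains of it when (1.5) fails. Both hypotheses of [4] fail, for instance, at the boundary of a state constraint incorporated in $L$.

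For closed convex cones $K(t)\subset\mathbb R^n$, consider the conditions

$$\dot p(t)\in\operatorname{con}\mathcal E(t)+K(t)\quad\text{a.e.},\tag{1.6}$$
$$\dot p(t)\in\operatorname{con}\mathcal H(t)+K(t)\quad\text{a.e.},\tag{1.7}$$
$$\dot p(t)\in\operatorname{con}\big[\mathcal E(t)\cap\mathcal H(t)\big]+K(t)\quad\text{a.e.}\tag{1.8}$$

With $t$ suppressed, say that $L$ satisfies the *no-escape condition* at $(\bar x,\bar p)$ if there is $R>0$ such that, for each $(x,p)$ near $(\bar x,\bar p)$,

$$\text{either }H(x,p)\le R,\quad\text{or }L(x,v)\le R\text{ for some }v\text{ with }|v|\le R.\tag{1.9}$$

This holds under epi-continuity. It also holds if $H$ is locally bounded above, as under Tonelli's growth condition, and it survives the addition of any state constraint to $L$.

**Theorem 1.1.** *For almost every $t$, let $L(t,\cdot,\cdot)$ be convex in $v$ and lsc on $O(t)\times\mathbb R^n$, where $O(t)$ is an open set containing $x(t)$. Let $K(t)$ be a closed convex cone containing no line such that*

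$$(w,0)\in\partial^\infty L(t,x(t),\dot x(t))\ \Longrightarrow\ w\in K(t).\tag{1.10}$$

(a) *If $K(t)=\{0\}$ a.e., then (1.2), (1.3) and (1.8) are equivalent, and each entails (1.4).*

(b) *In general, for arcs satisfying (1.4), conditions (1.6) and (1.8) are equivalent and imply (1.7). All three are equivalent if $L(t,\cdot,\cdot)$ satisfies the no-escape condition at $(x(t),p(t))$ a.e.*

*The dual statement also holds. In it, $H(t,\cdot,\cdot)$ is assumed lsc instead of $L(t,\cdot,\cdot)$, and (1.10) is replaced by $(-w,0)\in\partial^\infty H(t,x(t),p(t))\Rightarrow w\in K(t)$. In* (b), *conditions (1.6) and (1.7) are interchanged, and the no-escape condition is imposed on $H$ at $(x(t),\dot x(t))$.*

Epi-continuity makes both $L$ and $H$ lsc [4, Prop. 2.1], so part (a) and its dual contain Rockafellar's theorem. Part (b) admits non-Lipschitzian and even discontinuous dependence on $x$. For example, let $L$ be a locally Lipschitz Lagrangian plus the indicator of a closed state constraint set. If the Clarke normal cone to that set at $x(t)$ contains no line, it can serve as $K(t)$, and the no-escape condition holds.

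The restriction on the cone is exact: Example 2.3 shows that (b) fails for every cone containing a line. An equivalence nevertheless persists if convex hulls are formed before passing to the limit, as in Cesari's property (Q) [9]. Let $\mathcal E_\varepsilon(t)$ be the set of $w$ such that $(w,q)\in\partial L(t,y,u)$ for some $(y,u,q)$ at distance less than $\varepsilon$ from $(x(t),\dot x(t),p(t))$. Define $\mathcal H_\varepsilon(t)$ in the same way from the relation $(-w,u)\in\partial H(t,y,q)$.

**Theorem 1.2.** *Let $L$ be convex in $v$ and epi-continuous along $x(\cdot)$. Then, for almost every $t$ and all sufficiently small $\varepsilon>0$,*
$$\operatorname{cl\,con}\mathcal E_\varepsilon(t)=\operatorname{cl\,con}\mathcal H_\varepsilon(t).$$
*Hence, with no assumption on horizon subgradients, the conditions*

$$\dot p(t)\in\bigcap_{\varepsilon>0}\operatorname{cl\,con}\mathcal E_\varepsilon(t)\ \text{ a.e.},\qquad
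\dot p(t)\in\bigcap_{\varepsilon>0}\operatorname{cl\,con}\mathcal H_\varepsilon(t)\ \text{ a.e.}\tag{1.11}$$

*are equivalent. They entail (1.4), and they reduce to (1.2) and (1.3) under (1.5) or its analogue for $H$.*

Both theorems follow from subgradient formulas valid in reflexive Banach spaces, Theorems 3.3 and 3.4. The idea of passing through an infimal convolution in $v$ and its Fenchel dual comes from [4]; compare also the regularization arguments of [7], [8]. We adapt the kernel to a given subgradient and obtain a function of $x$ alone, possibly discontinuous. Its subgradients yield subgradients of $L$, and its supergradients yield subgradients of $H$.

That function is then studied by means of two known ideas. One is to locate supergradients in the convex hull of nearby subgradients by a mean value inequality, as in Clarke and Ledyaev [10]. The other is Rockafellar's representation of epi-Lipschitzian sets [11]. Related gradient formulas for directionally Lipschitzian functions on $\mathbb R^n$, under additional continuity and structural assumptions, are due to Burke, Lewis and Overton [12] and to Drusvyatskiy, Ioffe and Lewis [13].

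## 2. Dualization framework and reduction to the state variable.

From now on $t$ is fixed and omitted. Let $X$ and $V$ be reflexive real Banach spaces and let $O\subset X$ be open. For each $x\in O$ we assume that $L(x,\cdot)$ is a closed convex function on $V$. This means that it is proper, lsc and convex, or identically $\infty$, or identically $-\infty$. Its conjugate $H(x,\cdot)$ on $V^*$ is of the same kind and has conjugate $L(x,\cdot)$. Every result therefore has a dual version with $L$ and $H$ interchanged.

We call $L$ *lsc* if $\liminf L(x^\nu,v^\nu)\ge L(x,v)$ whenever $x^\nu\to x\in O$ in norm and $v^\nu\to v$ weakly. In finite dimensions this is ordinary lower semicontinuity. Regular subgradients and the no-escape condition are defined as before, using the norms. The no-escape condition holds on an open set of pairs $(x,p)$.

Let $M$ be the set of $z=(x,v,p)\in O\times V\times V^*$ at which $L(x,v)$ and $H(x,p)$ are finite and

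$$L(x,v)+H(x,p)=\langle p,v\rangle.\tag{2.1}$$

Equivalently, $p\in\partial_vL(x,v)$, or $v\in\partial_pH(x,p)$. We metrize $M$ by the norm distance between the points $(x,v,p,L(x,v))$. By (2.1), using $H$ instead gives the same topology. Put

$$\hat S_L(z)=\{w\mid(w,p)\in\hat\partial L(x,v)\},\qquad
\hat S_H(z)=\{w\mid(w,v)\in\hat\partial H(x,p)\},$$
$$\hat S_0(z)=\hat S_L(z)\cap\big(-\hat S_H(z)\big).$$

A regular subgradient of a convex function is a subgradient in the sense of convex analysis, so these sets are empty unless $z\in M$.

For $\bar z\in M$, let $S_L(\bar z)$ be the set of weak limits of sequences $w^\nu\in\hat S_L(z^\nu)$ with $z^\nu\to\bar z$ in $M$. Define $S_H(\bar z)$ and $S_0(\bar z)$ likewise. This combination of weak and norm limits resembles that in Mordukhovich's mixed coderivative [14]. In finite dimensions, for $\bar z\in M$,

$$S_L(\bar z)=\{w\mid(w,\bar p)\in\partial L(\bar x,\bar v)\},\qquad
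S_H(\bar z)=\{w\mid(w,\bar v)\in\partial H(\bar x,\bar p)\}.\tag{2.2}$$

We write $\hat S_L(U)$ for the union of the sets $\hat S_L(z)$ over $z\in U$, and similarly for other mappings. Finally, let
$$\Sigma_L(\bar z)=\bigcap_U\operatorname{cl\,con}\hat S_L(U),$$
where $U$ runs over the neighborhoods of $\bar z$ in $M$. Closed convex sets are weakly closed, so

$$S_0(\bar z)\subset S_L(\bar z)\cap\big(-S_H(\bar z)\big)\subset S_L(\bar z)\subset\Sigma_L(\bar z).\tag{2.3}$$

None of these objects changes under equivalent renorming. By the theorems of Troyanski and Asplund (see [15]), we may assume that the norms of $V$ and $V^*$ are both Fréchet differentiable away from the origin.

A *Young function* is a function $\omega(s)=\int_0^s\gamma$, where $\gamma$ is an increasing homeomorphism of $[0,\infty)$ onto itself. Its conjugate $\omega^*(s)=\int_0^s\gamma^{-1}$ is again a Young function. The functions $k(v)=\omega(|v|)$ and $k^*(p)=\omega^*(|p|)$ are convex, even, mutually conjugate and everywhere Fréchet differentiable, with $|\nabla k(v)|=\gamma(|v|)$.

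**Proposition 2.1.** *Let $f$ be a function on a product of two normed spaces with $f(0,0)=0$ and $(0,0)\in\hat\partial f(0,0)$. There is a Young function $\omega$ such that $f(x,v)\ge-\omega(|x|)-\omega(|v|)$ near $(0,0)$.*

*Proof.* Let $s=\max\{|x|,|v|\}$. Near the origin $f(x,v)\ge-s\,m(s)$, for some bounded nondecreasing $m\ge0$ on $[0,\infty)$ with $m(0+)=0$. The function
$$\gamma(s)=s+2\int_2^3m(\theta s)\,d\theta$$
is an increasing homeomorphism of $[0,\infty)$. Its primitive satisfies $\omega(s)\ge\frac s2\gamma(\frac s2)\ge s\,m(s)$. □

For a function $\varphi$ finite at $x_0$, and $\delta>0$, we use the notation

$$N=\{x\mid |x-x_0|<\delta,\ \varphi(x)<\varphi(x_0)+\delta\}.\tag{2.4}$$

This set need not be a neighborhood of $x_0$.

**Proposition 2.2.** *Let $L$ be lsc and let $U$ be a neighborhood in $M$ of $z_0=(x_0,v_0,p_0)$. There are a norm-lsc function $\varphi:X\to(-\infty,\infty]$, finite at $x_0$, and $\delta>0$, such that every $x\in N$ is the first component of some $z\in U$ with*

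$$\hat\partial\varphi(x)\subset\hat S_L(z),\qquad\hat\partial(-\varphi)(x)\subset\hat S_H(z).\tag{2.5}$$

*Either one of the following can be arranged in addition.*

(a) *Given $w_0\in\hat S_L(z_0)$, one has $w_0\in\hat\partial\varphi(x_0)$.*

(b) *Given $-w_0\in\hat S_H(z_0)$, one has $-w_0\in\hat\partial(-\varphi)(x_0)$, provided that $L$ satisfies the no-escape condition at $(x_0,p_0)$.*

*Proof.* If no $w_0$ is given, take $w_0=0$. Replace $L$ by
$$L(x_0+x,v_0+v)-L(x_0,v_0)-\langle w_0,x\rangle-\langle p_0,v\rangle.$$
By (2.1), this replaces $H$ by
$$H(x_0+x,p_0+p)-H(x_0,p_0)+\langle w_0,x\rangle-\langle p,v_0\rangle.$$
The hypotheses are preserved. The conclusions transfer back on translating $\varphi$, adding an affine function to it and decreasing $\delta$. We may thus assume that $z_0=0$, $w_0=0$ and $L(0,0)=H(0,0)=0$. Then $L(0,\cdot)\ge0$, and lower semicontinuity and weak sequential compactness give

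$$\liminf L(x^\nu,v^\nu)\ge0\quad\text{whenever }x^\nu\to0\text{ and }\{v^\nu\}\text{ is bounded}.\tag{2.6}$$

Choose $r>0$ so that the ball $|x|\le r$ lies in $O$ and $L(x,v)\ge-1$ for $|x|,|v|\le r$. After decreasing $r$, Proposition 2.1 provides a Young function $\omega$ such that, in cases (a) and (b) respectively,

$$L(x,v)\ge-\omega(|x|)-\omega(|v|)\qquad(|x|,|v|\le r),\tag{2.7a}$$
$$H(x,p)\ge-\omega^*(|x|)-\omega^*(|p|)\qquad(|x|,|p|\le r).\tag{2.7b}$$

If neither case is required, take any $\omega$. With $k=\omega(|\cdot|)$, define
$$\varphi(x)=\min_{|v|\le r}\{L(x,v)+k(v)\}\quad\text{for }|x|\le r,$$
and $\varphi(x)=\infty$ otherwise. By weak compactness the minimum is attained and $\varphi$ is lsc. Also $\varphi\ge-1$ and $\varphi(0)=0$.

Suppose that $x^\nu\to0$ and $\limsup\varphi(x^\nu)\le0$, and let $v^\nu$ attain the minimum for $x^\nu$. By (2.6), $k(v^\nu)\to0$ and $L(x^\nu,v^\nu)\to0$. Hence $v^\nu\to0$ and $\nabla k(v^\nu)\to0$ in norm.

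Consequently, by taking $\delta<r$ small, we can make $(x,v,p,L(x,v))$ uniformly as small as we wish for all $x\in N$, where $v$ is a minimizer for $x$ and $p=-\nabla k(v)$. In particular we arrange $|v|<r$ and $|p|<r$. The constraint in the minimum is then inactive, so $p\in\partial_vL(x,v)$. Thus $z=(x,v,p)$ lies in $M$, and in $U$ if $\delta$ is small enough. Since $k(v)+k^*(p)=-\langle p,v\rangle$, we have

$$\varphi(x)=L(x,v)+k(v)=-H(x,p)-k^*(p),\qquad\nabla k^*(p)=-v.\tag{2.8}$$

For $|x'|,|v'|\le r$ and all $p'\in V^*$,

$$L(x',v')\ge\varphi(x')-k(v'),\qquad H(x',p')\ge-\varphi(x')-k^*(p').\tag{2.9}$$

The first inequality is the definition of $\varphi$. The second follows by maximizing over $v'$ in
$$H(x',p')\ge\langle p',v'\rangle-L(x',v')\ge-k^*(p')-k(v')-L(x',v').$$
By (2.8), equality holds in (2.9) at $(x,v)$ and $(x,p)$ respectively. Since $-\nabla k(v)=p$ and $-\nabla k^*(p)=v$, this proves (2.5).

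In case (a), inequality (2.7a) gives $\varphi(x)\ge-\omega(|x|)$, so $0\in\hat\partial\varphi(0)$.

In case (b) it suffices to prove

$$\limsup_{x\to0}\varphi(x)\le0.\tag{2.10}$$

Indeed, every $x$ near $0$ then lies in $N$. Relations (2.8) and (2.7b) give $\varphi(x)\le\omega^*(|x|)$ for such $x$, whence $0\in\hat\partial(-\varphi)(0)$.

Let $x^\nu\to0$. Fix $s\in(0,r]$ so small that $\sigma:=2\omega^*(s)/s<r$. For large $\nu$ the function $L(x^\nu,\cdot)$ is proper, because $L(x^\nu,0)\ge-1$ and $H(x^\nu,0)>-\infty$. Fenchel's duality theorem and (2.7b) yield, for large $\nu$,
$$\inf_v\{L(x^\nu,v)+s|v|\}=-\min_{|p|\le s}H(x^\nu,p)\le\omega^*(|x^\nu|)+\omega^*(s)<s\sigma.$$
Choose $v^\nu$ with

$$L(x^\nu,v^\nu)+s|v^\nu|\le s\sigma.\tag{2.11}$$

Suppose that $|v^\nu|\to\infty$ along a subsequence. Then $H(x^\nu,0)\ge-L(x^\nu,v^\nu)\to\infty$, so (1.9) provides $u^\nu$ with $|u^\nu|\le R$ and $L(x^\nu,u^\nu)\le R$. On the segment $[u^\nu,v^\nu]$ the convex function $L(x^\nu,\cdot)+s|\cdot|$ is at most $c=\max\{R+sR,s\sigma\}$. For any $T>R$ these segments eventually contain points of norm $T$, and (2.6) gives $sT\le c$. This is false for large $T$.

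Thus $\{v^\nu\}$ is bounded. From (2.6) and (2.11) we get $\limsup|v^\nu|\le\sigma<r$, and therefore $\limsup\varphi(x^\nu)\le s\sigma+\omega(\sigma)$. As $s\searrow0$ we have $\sigma\to0$, which proves (2.10). □

Four examples mark the limits of what can be proved. The first two use $L(x,v)=c(x)+|v|$ on $\mathbb R^n\times\mathbb R^n$, for which $H(x,p)=-c(x)$ when $|p|\le1$. For $x(t)\equiv0$ and $|p(t)|<1$, condition (1.4) holds and
$$\mathcal E(t)=\partial c(0),\qquad\mathcal H(t)=-\partial(-c)(0).$$
Condition (1.10) says that $\partial^\infty c(0)\subset K(t)$.

**Example 2.3** (cones containing a line). Let $K$ contain $\mathbb Re$, where $e\ne0$, and let $c(x)=|\langle e,x\rangle|^{1/2}$. Then $\partial c(0)=\mathbb Re$ and $\partial(-c)(0)=\emptyset$, while both horizon sets equal $\mathbb Re$. The Lagrangian is continuous and satisfies (1.10). For $p(t)\equiv0$, condition (1.6) holds and (1.7) fails. Replacing $c$ by $-c$ reverses the outcome.

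**Example 2.4** (the cone must be added). Let $n=1$ and $c(x)=\max\{x,0\}^{1/2}$. Then $\mathcal E(t)=\partial^\infty c(0)=[0,\infty)$ and $\mathcal H(t)=\{0\}$. For $p(t)=t$, $|t|<1$, condition (1.2) holds and (1.3) fails.

The same sets arise if $c(x)=0$ for $x\le0$ and $c(x)=1$ for $x>0$. Now $L$ is lsc and $\partial^\infty H(0,p(t))=\{(0,0)\}$. In the dual form of Theorem 1.1(a), therefore, lower semicontinuity of $H$ cannot be replaced by that of $L$.

**Example 2.5** (escape to infinity). Let $n=1$, and let $L$ be the indicator of the closed set
$$\{(x,0)\mid x\ge0\}\cup\{(x,1/|x|)\mid x<0\}.$$
Then $H(x,p)=0$ for $x\ge0$ and $H(x,p)=p/|x|$ for $x<0$. Take $x(t)\equiv0$ and $p(t)=t>0$. Conditions (1.4) and (1.10) hold with $K(t)=\mathcal E(t)=(-\infty,0]$, but $\mathcal H(t)\supset[0,\infty)$. Hence (1.7) holds and (1.6) fails. The no-escape condition cannot be omitted from Theorem 1.1(b).

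**Example 2.6** (weak limits of costates). Let $X=\mathbb R$ and $V=\ell^2$, with unit vectors $e_j$. Put $I_j=(2^{-j},2^{1-j})$ and
$$g(x)=\sum_{j\ge1}\operatorname{dist}(x,\mathbb R\setminus I_j)\,e_j,\qquad L(x,v)=|v-g(x)|.$$
The mapping $g$ is 1-Lipschitz, and $H(x,p)=\langle p,g(x)\rangle$ for $|p|\le1$. Every $(w,v)\in\hat\partial H(x,p)$ thus has $|w|\le|p|$. On the other hand, $(-1,e_j)\in\hat\partial L(x_j,g(x_j))$ for $x_j$ in the open left half of $I_j$.

If weak limits were allowed in both components of the subgradients, the Euler-Lagrange set at $(0,0,0)$ would contain $-1$, while the Hamiltonian set would be $\{0\}$. This is why $v$ and $p$ converge in norm in our definitions. The same phenomenon separates normal from mixed coderivatives in [14].

## 3. The equivalence arguments.

We use two published results, both valid in reflexive spaces.

**(MV)** *Approximate mean value theorem* (Zagrodny [16]; for this form see [17, §3.4]). Let $\varphi:X\to(-\infty,\infty]$ be lsc. Let $a\ne b$ with $\varphi(a)<\infty$, and let $\mu\in\mathbb R$ satisfy $\mu\le\varphi(b)-\varphi(a)$. For every $\varepsilon>0$ there are $x$ within distance $\varepsilon$ of $[a,b]$ and $w\in\hat\partial\varphi(x)$ such that
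$$\langle w,b-a\rangle>\mu-\varepsilon,\qquad\varphi(x)<\varphi(a)+|\mu|+\varepsilon.$$

**(P)** *Preiss's theorem* [18]. Let $\tau$ be Lipschitz on an open ball containing $a$ and $b$, and let $\mu<\tau(b)-\tau(a)$. Then $\tau$ is Fréchet differentiable at some point $y$ of the ball with $\langle\nabla\tau(y),b-a\rangle>\mu$.

In finite dimensions (P) follows from the theorems of Rademacher and Fubini.

In the next two lemmas $\varphi:X\to(-\infty,\infty]$ is lsc and finite at $x_0$, and $N$ is given by (2.4). In their proofs we take $x_0=0$ and $\varphi(0)=0$.

**Lemma 3.1.** *If $-w_0\in\hat\partial(-\varphi)(x_0)$, then $w_0\in\operatorname{cl\,con}\hat\partial\varphi(N)$.*

*Proof.* Fix $d\ne0$ and $\varepsilon>0$. For small $s>0$,
$$\varphi(0)-\varphi(-sd)\ge\mu:=s(\langle w_0,d\rangle-\varepsilon).$$
Apply (MV) with $a=-sd$, $b=0$ and tolerance $s\varepsilon$. This gives $w\in\hat\partial\varphi(x)$ with $\langle w,d\rangle>\langle w_0,d\rangle-2\varepsilon$. Moreover $|x|\le s(|d|+\varepsilon)$ and $\varphi(x)<2|\mu|+s\varepsilon$, so $x\in N$ for small $s$. The separation theorem gives the result. □

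**Lemma 3.2.** *Let $w_0\in\hat\partial\varphi(x_0)$. Suppose that $d\ne0$, $\eta>0$ and $C\in\mathbb R$ satisfy*
$$\langle w,d\rangle+\eta|w|\le C\quad\text{for all }w\in\hat\partial\varphi(N).$$
*Then for every $\varepsilon>0$ there is $x\in N$ at which $\varphi$ is Fréchet differentiable and $\langle\nabla\varphi(x),d\rangle>\langle w_0,d\rangle-\varepsilon$.*

*Proof.* We may assume $\eta\le\min\{1,|d|/2\}$. There is then $\ell\in X^*$ with $\langle\ell,e\rangle\ge C+2$ whenever $|e-d|\le\eta$. Replace $\varphi$ by $\varphi-\ell$ and $w_0$ by $w_0-\ell$, and decrease $\delta$ so that the new set $N$ lies in the old one. Now

$$\langle w,e\rangle\le-2\quad\text{for }w\in\hat\partial\varphi(N),\ |e-d|\le\eta.\tag{3.1}$$

*Step 1: a cone property of the epigraph.* Choose $\sigma>0$ with $\sigma(2+|d|)<\delta$. We claim that $\varphi(x+se)\le\varphi(x)-s$ whenever
$$|x|\le\sigma,\qquad\varphi(x)\le\sigma,\qquad0<s\le\sigma,\qquad|e-d|\le\eta.$$
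Otherwise (MV), applied on $[x,x+se]$ with $\mu=-s$ and a small tolerance, gives $w\in\hat\partial\varphi(N)$ with $\langle w,se\rangle>-2s$. This contradicts (3.1).

Give $X\times\mathbb R$ the maximum norm, and put $G=\operatorname{epi}\varphi$ and $\bar d=(d,0)$. Since $\eta\le1$, the claim implies

$$y\in G,\quad|y|\le\sigma,\quad0\le s\le\sigma,\quad|h|\le\eta s\quad\Longrightarrow\quad y+s\bar d+h\in G.\tag{3.2}$$

*Step 2: a Lipschitz function describing the epigraph.* Let $s_0=\sigma/(2+|d|)$ and $W=\{y\mid|y|<\eta s_0/4\}$. For $y\in W$ put
$$I(y)=\{s\in[-s_0,s_0]\mid y+s\bar d\in G\}.$$
The points $y+s\bar d$ occurring here have norm at most $\sigma$, and $2s_0\le\sigma$. By (3.2) at the origin, $|y|/\eta\in I(y)$. By (3.2) with $h=0$ and the closedness of $G$, the set $I(y)$ is an interval $[\tau(y),s_0]$, with $\tau(y)\le|y|/\eta$.

For $y,y'\in W$, applying (3.2) at $y+\tau(y)\bar d$ with $h=y'-y$ gives $\tau(y)+|y'-y|/\eta\in I(y')$. Hence $\tau$ is Lipschitz on $W$ with constant $1/\eta$.

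Also $\tau(0)=0$. Indeed, if $\tau(0)=-s<0$, then (3.2) at $-s\bar d$ would put $(0,-\eta s)$ in $G$, although $\varphi(0)=0$. Therefore $|\tau|<s_0/4$ on $W$, and the definition of $\tau$ gives

$$G\cap W=\{y\in W\mid\tau(y)\le0\},\qquad\tau(y+s\bar d)=\tau(y)-s.\tag{3.3}$$

The second identity holds whenever $y$ and $y+s\bar d$ lie in $W$ and $|s|\le s_0/2$.

*Step 3: a point of differentiability.* Put $a=-\langle w_0,d\rangle$, so that $a\ge2$ by (3.1). For small $\beta>0$ the number $s=\tau(0,-\beta)$ lies in $(0,\beta/\eta]$. Since $(sd,-\beta)\in G$ and $w_0\in\hat\partial\varphi(0)$, we have for small $\beta$
$$-\beta\ge\varphi(sd)>-(a+\varepsilon)s.$$
Thus $\tau(0,-\beta)-\tau(0,0)>\beta/(a+\varepsilon)$. By (P), there is $y$ with $|y|<2\beta$ at which $\tau$ has a Fréchet derivative $(\xi,-\lambda)\in X^*\times\mathbb R$ with
$$\lambda>1/(a+\varepsilon).$$

Write $(x,\alpha)=y+\tau(y)\bar d$. For small $\beta$ this point lies in $W$. By (3.3), $\tau$ vanishes there and has the same derivative $(\xi,-\lambda)$, and $\langle\xi,d\rangle=-1$. Since $\lambda>0$, we have $\tau(x,\alpha')>0$ for $\alpha'$ slightly below $\alpha$. Hence $\varphi(x)=\alpha$, and $x\in N$.

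For any $\theta>0$,
$$\tau\big(x+h,\ \alpha+\lambda^{-1}\langle\xi,h\rangle\pm\theta|h|\big)=\mp\lambda\theta|h|+o(|h|).$$
For small $h\neq0$, the point with the plus sign therefore belongs to $G$ and the point with the minus sign does not. It follows that $\varphi$ is Fréchet differentiable at $x$ with $\nabla\varphi(x)=\xi/\lambda$. Finally, $\langle\nabla\varphi(x),d\rangle=-1/\lambda>-a-\varepsilon$. □

The first lemma yields a dualization rule that needs no bound on subgradients.

**Theorem 3.3.** *Let $U\subset M$ be open. If $L$ is lsc and satisfies the no-escape condition at $(x,p)$ for every $(x,v,p)\in U$, then*
$$-S_H(U)\subset\operatorname{cl\,con}\hat S_L(U).$$
*If $H$ also satisfies the corresponding hypotheses, then*
$$\operatorname{cl\,con}S_L(U)=-\operatorname{cl\,con}S_H(U).$$

*Proof.* Let $z_0\in U$ and $-w_0\in\hat S_H(z_0)$. Take $\varphi$ from Proposition 2.2(b). By Lemma 3.1 and (2.5),
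$$w_0\in\operatorname{cl\,con}\hat\partial\varphi(N)\subset\operatorname{cl\,con}\hat S_L(U).$$
The last set is weakly closed and $U$ is open, so it contains $-S_H(U)$ as well. The equality follows by symmetry. □

Both sets of hypotheses hold when the functions $L(x,\cdot)$ are proper and depend on $x$ continuously in Mosco's sense, since conjugation preserves that property [19]. In finite dimensions this is epi-continuity.

To pass from neighborhoods to a single point we need one-sided bounds. Let $K\subset X^*$ be a closed convex cone, with polar $K^\circ=\{d\in X\mid\langle u,d\rangle\le0\text{ for all }u\in K\}$. We say that $K$ *controls* $L$ at $\bar z\in M$ if $K^\circ$ has nonempty interior and each $d\in\operatorname{int}K^\circ$ admits $\eta>0$, $C\in\mathbb R$ and a neighborhood $U$ of $\bar z$ such that

$$\langle w,d\rangle+\eta|w|\le C\quad\text{for all }w\in\hat S_L(U).\tag{3.4}$$

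For $K=\{0\}$ this says that $\hat S_L$ is bounded near $\bar z$.

The inequality in (3.4) defines a closed convex set. Under both sets of hypotheses of Theorem 3.3, therefore, $K$ controls $L$ if and only if $-K$ controls $H$. Condition (1.5) lacks this symmetry, as an example in [4, §2] shows.

**Theorem 3.4.** *Let $L$ be lsc and let $K$ control $L$ at $\bar z=(\bar x,\bar v,\bar p)\in M$.*

(a) *The set $\operatorname{cl}(\operatorname{con}S+K)$ is the same for each of the four sets $S$ in (2.3).*

(b) *It is also the same for $S=-S_H(\bar z)$ if $L$ satisfies the no-escape condition at $(\bar x,\bar p)$. That condition is automatic when $K=\{0\}$.*

(c) *If $X$ is finite-dimensional, these assertions hold without the closure.*

*Proof.* (a) By (2.3), it suffices to prove

$$\Sigma_L(\bar z)\subset D:=\operatorname{cl}\big(\operatorname{con}S_0(\bar z)+K\big).\tag{3.5}$$

Note that each inequality (3.4) holds on $\Sigma_L(\bar z)$, and hence on $S_0(\bar z)$. Let $\bar w\in\Sigma_L(\bar z)$. We first show that

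$$\text{for each nonzero }d\in\operatorname{int}K^\circ\text{ there is }w\in S_0(\bar z)\text{ with }\langle w,d\rangle\ge\langle\bar w,d\rangle.\tag{3.6}$$

Take $\eta,C,U$ as in (3.4), and open balls $U_j\subset U$ about $\bar z$ with radii tending to zero. By the definition of $\Sigma_L$, there are $z_j\in U_j$ and $w_j'\in\hat S_L(z_j)$ with $\langle w_j',d\rangle>\langle\bar w,d\rangle-1/j$.

Apply Proposition 2.2(a) to $z_j$, $w_j'$ and $U_j$. By (2.5) and (3.4), the resulting function satisfies the hypotheses of Lemma 3.2. That lemma provides a gradient $w_j$ of this function, at a point of $N$, with
$$\langle w_j,d\rangle>\langle\bar w,d\rangle-2/j.$$
Both inclusions in (2.5) apply to a gradient, so $w_j\in\hat S_0(U_j)$. By (3.4), $\eta|w_j|\le C-\langle\bar w,d\rangle+2$. A subsequence therefore converges weakly, and its limit proves (3.6). In particular $D$ is nonempty.

Suppose that $\bar w\notin D$. By separation there is $d_1\ne0$ with $\langle\bar w,d_1\rangle>\sup_{w\in D}\langle w,d_1\rangle$. Necessarily $d_1\in K^\circ$. Fix $d_0\in\operatorname{int}K^\circ$; then $\langle\cdot,d_0\rangle$ is bounded above on $S_0(\bar z)$. For small $\theta>0$, the vector $d=d_1+\theta d_0$ is thus a nonzero element of $\operatorname{int}K^\circ$ with
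$$\langle\bar w,d\rangle>\sup_{w\in S_0(\bar z)}\langle w,d\rangle.$$
This contradicts (3.6) and proves (3.5).

(b) If the no-escape condition holds at $(\bar x,\bar p)$, Theorem 3.3 applies to all small open neighborhoods of $\bar z$. Hence $S_0(\bar z)\subset-S_H(\bar z)\subset\Sigma_L(\bar z)$, and the first assertion follows from (3.5).

Now let $K=\{0\}$, so that $|w|\le\kappa$ on $\hat S_L(U)$ for some $\kappa$ and some ball $U$ about $\bar z$. Take $\varphi$ and $\delta$ from Proposition 2.2 for $\bar z$ and $U$. Let $|x-\bar x|<\delta$ and $\kappa|x-\bar x|<\delta/2$. If $\varphi(x)\ge\varphi(\bar x)+\delta$, then (MV) on $[\bar x,x]$, with $\mu=\delta/2$ and a small tolerance, gives $w\in\hat\partial\varphi(N)$ with $\langle w,x-\bar x\rangle>\kappa|x-\bar x|$. This contradicts (2.5).

Every $x$ near $\bar x$ therefore lies in $N$ and is the first component of a point $(x,v,p)\in U$. Since $v$ and $L(x,v)$ are bounded on $U$, the second alternative in (1.9) holds.

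(c) It is enough to show that $\operatorname{con}S_0(\bar z)+K$ is closed. Then (3.5) gives $\operatorname{con}S+K=\operatorname{con}S_0(\bar z)+K$ for every $S$ between $S_0(\bar z)$ and $\Sigma_L(\bar z)$.

Let $m=\dim X$. The set $S_0(\bar z)$ is closed, by a diagonal argument. By Carathéodory's theorem, a convergent sequence in $\operatorname{con}S_0(\bar z)+K$ can be written as
$$y^\nu=\sum_{i=0}^m\lambda_i^\nu w_i^\nu+u^\nu\to y,$$
with convex weights $\lambda_i^\nu$, points $w_i^\nu\in S_0(\bar z)$ and $u^\nu\in K$. Fix $d_0\in\operatorname{int}K^\circ$. Take $\eta$ in (3.4) for $d_0$ so small that also $\langle u,d_0\rangle+\eta|u|\le0$ on $K$. Then
$$\eta\Big(\sum_i\lambda_i^\nu|w_i^\nu|+|u^\nu|\Big)\le C-\langle y^\nu,d_0\rangle.$$
Along a subsequence, therefore, $\lambda_i^\nu\to\lambda_i$, $\lambda_i^\nu w_i^\nu\to y_i$ and $u^\nu\to u\in K$.

If $\lambda_i>0$, then $y_i/\lambda_i\in S_0(\bar z)$. If $\lambda_i=0$, multiplying the inequalities (3.4) by $\lambda_i^\nu$ gives $\langle y_i,d\rangle\le0$ for all $d\in\operatorname{int}K^\circ$, so $y_i\in K$. Hence $y=\sum_iy_i+u$ belongs to $\operatorname{con}S_0(\bar z)+K$. □

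The next proposition connects these hypotheses with those of Section 1.

**Proposition 3.5.** *Let $X$ and $V$ be finite-dimensional and let $L$ be lsc. Let $K$ be a closed convex cone containing no line such that $(w,0)\in\partial^\infty L(\bar x,\bar v)$ implies $w\in K$. Put $\bar z=(\bar x,\bar v,\bar p)$.*

(a) *If $\bar z\in M$, then $K$ controls $L$ at $\bar z$.*

(b) *If $(-w,\bar v)\in\partial H(\bar x,\bar p)$ for some $w$, then $\bar z\in M$.*

(c) *If $K=\{0\}$ and $(w,\bar p)\in\partial L(\bar x,\bar v)$ for some $w$, then $\bar z\in M$.*

*Proof.* (a) Since $K$ contains no line, $K^\circ$ has nonempty interior. For $d\in\operatorname{int}K^\circ$, choose $\eta>0$ with $\langle u,d\rangle+2\eta|u|\le0$ on $K$. If (3.4) failed for all $C$ and $U$, there would be $z^\nu\to\bar z$ in $M$ and $w^\nu\in\hat S_L(z^\nu)$ with $\langle w^\nu,d\rangle+\eta|w^\nu|\to\infty$. Then $|w^\nu|\to\infty$, and a subsequence of $(w^\nu,p^\nu)/|w^\nu|$ converges to some $(u,0)\in\partial^\infty L(\bar x,\bar v)$. Thus $u\in K$, $|u|=1$ and $\langle u,d\rangle+\eta\ge0$, a contradiction.

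(b) There are points $(x^\nu,v^\nu,p^\nu)\in M$ converging in norm to $\bar z$, with $H(x^\nu,p^\nu)\to H(\bar x,\bar p)\in\mathbb R$. By (2.1) and lower semicontinuity, $L(\bar x,\bar v)\le\langle\bar p,\bar v\rangle-H(\bar x,\bar p)$. The opposite inequality follows from the definition of $H$.

(c) There are points $(x^\nu,v^\nu,p^\nu)\in M$ converging in norm to $\bar z$, with $L(x^\nu,v^\nu)\to L(\bar x,\bar v)\in\mathbb R$. By [5, Thm. 8.9], the hypothesis says that the only normal of the form $(w,0,0)$ to $\operatorname{epi}L$ at $(\bar x,\bar v,L(\bar x,\bar v))$ is zero. By the Mordukhovich criterion [5, Thm. 9.40], the mapping $x\mapsto\operatorname{epi}L(x,\cdot)$ then has the Aubin property at $\bar x$ for $(\bar v,L(\bar x,\bar v))$.

In particular, each $(u,\alpha)\in\operatorname{epi}L(\bar x,\cdot)$ close enough to $(\bar v,L(\bar x,\bar v))$ is a limit of points $(u^\nu,\alpha^\nu)\in\operatorname{epi}L(x^\nu,\cdot)$. Passing to the limit in
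$$\alpha^\nu\ge L(x^\nu,v^\nu)+\langle p^\nu,u^\nu-v^\nu\rangle$$
gives $\alpha\ge L(\bar x,\bar v)+\langle\bar p,u-\bar v\rangle$. By convexity this inequality extends to all of $\operatorname{epi}L(\bar x,\cdot)$. Hence $\bar p\in\partial_vL(\bar x,\bar v)$. □

*Proof of Theorem 1.1.* Fix $t$ outside the exceptional null set. Apply the preceding results to $L(t,\cdot,\cdot)$ on $O(t)\times\mathbb R^n$, with $\bar z=(x(t),\dot x(t),p(t))$ and $K=K(t)$. Condition (1.4) at $t$ means that $\bar z\in M$. In that case (2.2) gives $\mathcal E(t)=S_L(\bar z)$ and $\mathcal H(t)=-S_H(\bar z)$, and $K$ controls $L$ by Proposition 3.5(a). Theorem 3.4 yields
$$\operatorname{con}\mathcal E(t)+K=\operatorname{con}\big[\mathcal E(t)\cap\mathcal H(t)\big]+K\subset\operatorname{con}\mathcal H(t)+K,$$
with equality under the no-escape condition. This proves (b).

If $K=\{0\}$ and either $\mathcal E(t)$ or $\mathcal H(t)$ is nonempty, then $\bar z\in M$ by Proposition 3.5(b),(c). The no-escape condition is then automatic by Theorem 3.4(b), which proves (a). The dual statement follows by applying the same argument to $H$ with the cone $-K(t)$. □

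*Proof of Theorem 1.2.* Fix $t$ and $\bar z$ as above, and let $O$ be an open neighborhood of $x(t)$ on which $L$ is epi-continuous. We use the following facts from [4, Props. 2.1–2.3]. The function $H$ is epi-continuous too, and both $L$ and $H$ are lsc. The set $M$ is closed in $O\times\mathbb R^n\times\mathbb R^n$, and $L$ is continuous on $M$ in the Euclidean topology. Each of the relations $(w,p)\in\partial L(x,v)$ and $(w,v)\in\partial H(x,p)$ forces $(x,v,p)\in M$.

The topology of $M$ is therefore the Euclidean one. For small $\varepsilon$, let $U_\varepsilon$ be the part of $M$ in the open $\varepsilon$-ball about $\bar z$. Then $\mathcal E_\varepsilon(t)=S_L(U_\varepsilon)$ and $\mathcal H_\varepsilon(t)=-S_H(U_\varepsilon)$. Epi-continuity gives the no-escape condition for both functions, so Theorem 3.3 shows that these two sets have the same closed convex hull.

If $\bar z\notin M$, then $U_\varepsilon$ is empty for small $\varepsilon$, and so are $\mathcal E(t)$ and $\mathcal H(t)$. Thus either condition in (1.11) entails (1.4). If $\bar z\in M$, both intersections in (1.11) equal $\Sigma_L(\bar z)$. Under (1.5), Proposition 3.5(a) and Theorem 3.4 identify this set with $\operatorname{con}\mathcal E(t)=\operatorname{con}\mathcal H(t)$. The analogue of (1.5) for $H$ is handled by symmetry. □
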